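\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{On spurious points of second-order sufficient conditions\\ for $C^1$ vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Karush--Kuhn--Tucker point of a $C^1$ vector optimization problem may pass the second-order test written with Demyanov--Pevnyi derivatives without being a solution. We show that, with at least two objectives and three variables, such spurious points can survive every small smooth perturbation, and we find how large the set they form can be. For $p$ objectives and $n$ variables, after almost every linear perturbation this set has zero Hausdorff measure in dimension $\min\{p-1,n-2\}$. For points with strictly positive weights, the dimension is $\min\{p-1,3n-2p-4\}$. Each number is attained whenever it is positive, and otherwise the corresponding set is empty.
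\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

Second-order conditions serve to recognize solutions among the stationary points of an optimization problem. If the data are only of class $C^1$, a substitute for the Hessian is needed. One of the simplest is the derivative of Demyanov and Pevnyi \cite{DP}. For a $C^1$ function $\phi$ on an open subset of $\R^n$, put
\[
R_\phi(x,y):=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle,
\qquad
\phi''(x;d):=\lim_{t\downarrow0}\frac{2}{t^2}R_\phi(x,x+td).
\]
This derivative is computed along one ray at a time. Using it in the classical second-order sufficient condition gives what we call the \emph{radial test} (Definition \ref{def:test}).

In \cite{BZ}, Ben-Tal and Zowe proved that the radial test is sufficient for unconstrained scalar problems with $C^{1,1}$ data. Constraints were treated by Ginchev and Ivanov \cite{GI}, who also showed that the test can fail for $C^1$ data \cite[Example 4]{GI}. For vector problems, Jim\'enez and Novo \cite[Theorem 5.9]{JN} proved sufficiency when the second-order derivatives exist in the sense of Hadamard. Tuyen, Yao, Wen and Xiao \cite[Theorem 2.1]{TYWX} allowed $C^1$ data by adding a first-order condition (II) to the radial test, which is their condition (I). However, (II) confines the critical cone to a line (Remark \ref{rem:II}). Recent sufficient conditions based on second-order subdifferentials, such as those in \cite{AT}, again assume $C^{1,1}$ data.

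The example in \cite{GI} concerns one point of one problem. Degenerate behavior in optimization often disappears after almost every linear perturbation: see Spingarn and Rockafellar \cite{SR} for smooth programs, Drusvyatskiy, Ioffe and Lewis \cite{DIL} for semialgebraic ones, and \cite{HHIKT,Ichiki} for smooth strongly convex vector problems. This suggests a question that we have not found in the literature. \emph{Can condition {\rm(II)} be dropped after a generic perturbation of a $C^1$ vector problem? If not, how many points does the radial test wrongly accept?}

We answer it for the problem
\begin{equation}\label{VP}\tag{VP}
\min\nolimits_{\R^p_+} f(x):=(f_1(x),\dots,f_p(x))
\quad\text{s.t.}\quad
x\in\cF:=\{x\in X: g_i(x)\le0,\ i\in I\},
\end{equation}
where $X\subset\R^n$ is open, $I=\{1,\dots,m\}$ may be empty, and all $f_j$, $j\in J:=\{1,\dots,p\}$, and $g_i$ belong to $C^1(X)$. For $V=(v_1,\dots,v_p)\in\R^{pn}$, we write (VP$_V$) for the problem with objectives $f_j-\langle v_j,\cdot\rangle$ and the same constraints. The answer is governed by the integers
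\[
\sigma:=\min\{p-1,\,n-2\},\qquad \sigma^+:=\min\{p-1,\,3n-2p-4\}.
\]
Note that $\sigma=\sigma^+=p-1$ if $p\le n-1$, while $\sigma=n-2$ and $\sigma^+=3n-2p-4$ if $p\ge n-1$.

Whenever $\sigma\ge1$, we construct a problem for which \emph{every} small $C^3$ perturbation has a set of wrongly accepted points of Hausdorff dimension $\sigma$. These points are not even locally weakly efficient. All objectives but one are polynomials. The remaining one is twice G\^ateaux differentiable everywhere and can be taken in $C^{1,\alpha}$ for all $\alpha<1$. Conversely, for every problem \eqref{VP} and almost every $V$, the wrongly accepted points form a set of zero $\sigma$-dimensional measure. The number $\sigma^+$ plays the same role for points at which all objectives have positive weights. It follows that the radial test is generically sufficient exactly when $p=1$ or $n\le2$. For positive weights, it is generically sufficient exactly when $p=1$ or $3n\le 2p+4$.

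The remainder of this section fixes the terminology. The upper bounds are proved in Section \ref{sec:upper}, and the problems attaining them are constructed in Section \ref{sec:lower}.

We use the Euclidean norm and denote closed balls by $\bar B(x,r)$. For $x\in\cF$, the \emph{active functions} are the objectives together with those $g_i$ for which $g_i(x)=0$. They form the family $\cA(x)$. The \emph{critical cone} is
\[
\cC(x):=\{d\in\R^n:\langle\nabla\phi(x),d\rangle\le0\ \text{ for all }\phi\in\cA(x)\}.
\]
The \emph{tangent cone} $T(\cF;x)$ consists of the limits of $(x^k-x)/t_k$ with $x^k\in\cF$ and $t_k\to0^+$. A \emph{multiplier} at $x$ is a nonzero pair $(\mu,\lambda)\in\R^p_+\times\R^m_+$ with
\[
\sum_{j\in J}\mu_j\nabla f_j(x)+\sum_{i\in I}\lambda_i\nabla g_i(x)=0,\qquad \lambda_ig_i(x)=0\quad(i\in I).
\]
Every gradient that has a positive coefficient here is orthogonal to $\cC(x)$. We call $x$ a \emph{KKT point} if it has a multiplier with $\mu\ne0$, and a \emph{strong KKT point} if it has one with $\mu_j>0$ for all $j$.

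\begin{definition}[cf.\ \cite{Jim}]
A point $x\in\cF$ is a \emph{local weak efficient solution} if no $y\in\cF$ near $x$ satisfies $f_j(y)<f_j(x)$ for all $j$. It is a \emph{strict local efficient solution of order $2$} if there is $c>0$ such that $\max_j(f_j(y)-f_j(x))\ge c\|y-x\|^2$ for all $y\in\cF$ near $x$.
\end{definition}

Let $\cD$ be the set of $x\in\cF$ such that $\phi''(x;d)$ exists and is finite for all $\phi\in\cA(x)$ and all $d\in\R^n$. Adding a linear function to $\phi$ does not change $R_\phi$, so $\cD$ is the same for all problems (VP$_V$). In \cite{TYWX} the derivatives are required only in the tested directions. Our upper bounds concern points of $\cD$, and in our extremal problems $\cD=\R^n$.

\begin{definition}\label{def:test}
A point $x\in\cD$ passes the \emph{radial test} if for every nonzero $d\in T(\cF;x)\cap\cC(x)$ there is a multiplier $(\mu,\lambda)$ at $x$ with
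\begin{equation}\label{test}
\sum_{j\in J}\mu_jf_j''(x;d)+\sum_{i:\,\lambda_i>0}\lambda_ig_i''(x;d)>0.
\end{equation}
A KKT point $x\in\cD$ is \emph{spurious} if it passes the radial test but is not a strict local efficient solution of order $2$.
\end{definition}

Let $\cH^s$ denote the $s$-dimensional Hausdorff measure. For $s>0$, a set is \emph{$s$-null} if its $\cH^s$-measure is zero. For $s\le0$, \emph{$s$-null} means empty. A map is \emph{countably Lipschitz} if its domain is a countable union of sets on which it is Lipschitz. Such maps take $s$-null sets to $s$-null sets. We shall use the following consequence of Eilenberg's inequality.

\begin{lemma}[{see \cite[Theorem 7.7]{Mattila}}]\label{lem:slice}
Let $A\subset\R^\nu$ satisfy $\cH^\alpha(A)=0$, where $0<\alpha\le\nu$, and let $\Phi\colon A\to\R^N$ be countably Lipschitz. Then $\Phi^{-1}(V)$ is $(\alpha-N)$-null for almost every $V\in\R^N$.
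\end{lemma}

For $\alpha\le N$ this just says that $\Phi(A)$ is Lebesgue null. Finally, for $\phi\in C^1$ the mean value theorem gives
\begin{equation}\label{strict}
R_\phi(x,y)-R_\phi(x,z)=o(\|y-z\|)\qquad\text{as } y,z\to x.
\end{equation}

\section{Upper bounds for the set of spurious points}\label{sec:upper}

This section is devoted to the following theorem. It requires no constraint qualification.

\begin{theorem}\label{thm:upper}
For almost every $V\in\R^{pn}$, the set of spurious points of {\rm(VP$_V$)} is $\sigma$-null, and the set of its spurious strong KKT points is $\sigma^+$-null.
\end{theorem}

We prepare the proof with three lemmas. The first adapts to second order an argument of Zaj\'\i\v{c}ek \cite[Section 3]{Zaj}, who compared G\^ateaux and Hadamard derivatives: Baire's theorem gives an estimate on a cone, and the estimate is then applied at nearby points. For $\phi\in C^1(U)$, with $U\subset\R^\nu$ open, put
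\[
\cB(\phi):=\{x\in U: R_\phi(x,x+td)=O(t^2)\text{ as }t\downarrow0,\text{ for each }d\in\R^\nu\}.
\]

\begin{lemma}\label{lem:baire}
The restriction of $\nabla\phi$ to $\cB(\phi)$ is countably Lipschitz. Moreover, almost every $x\in\cB(\phi)$ has the property that
\begin{equation}\label{regular}
R_\phi(x,y^k)-R_\phi(x,x+t_kd)=o(t_k^2)
\quad\text{whenever } t_k\to0^+ \text{ and } (y^k-x)/t_k\to d.
\end{equation}
\end{lemma}

\begin{proof}
For $e\in\mathbb{Q}^\nu$ and $N\in\mathbb{N}$, let $A(e,N)$ be the set of $x\in U$ such that
\[
x+td\in U\quad\text{and}\quad |R_\phi(x,x+td)|\le Nt^2
\qquad\text{for } 0<t\le 1/N,\ \|d-e\|\le1/N.
\]
Let $x\in\cB(\phi)$ and $\bar B(x,\delta)\subset U$. The closed sets
\[
\{d\in\bar B(0,1): |R_\phi(x,x+td)|\le Nt^2\text{ for }0<t\le\delta\},\qquad N\in\mathbb{N},
\]
cover $\bar B(0,1)$, so one of them has an interior point. Hence the sets $A(e,N)$ cover $\cB(\phi)$, and it suffices to consider one of them, say $A$.

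Let $x,x'\in A$ with $0<r:=\|x-x'\|\le1/(2N^2)$, and put $t=2Nr$. For $z\in\bar B(x+te,r)$, both $(z-x)/t$ and $(z-x')/t$ lie in $\bar B(e,1/N)$. Thus the affine function $R_\phi(x,\cdot)-R_\phi(x',\cdot)$ is bounded in absolute value by $2Nt^2=8N^3r^2$ on a ball of radius $r$. Its gradient therefore satisfies
\begin{equation}\label{lip}
\|\nabla\phi(x')-\nabla\phi(x)\|\le 8N^3\|x'-x\|.
\end{equation}
This proves the first assertion.

By the Lebesgue density theorem for the closure of $A$, almost every $x\in A$ satisfies $\operatorname{dist}(y,A)=o(\|y-x\|)$ as $y\to x$. Fix such a point, sequences as in \eqref{regular}, and $\eps>0$. We can choose $x^k\in A$ with $x^k=x+t_kd-\eps t_ke+o(t_k)$. For large $k$, both $y^k$ and $x+t_kd$ belong to $x^k+\eps t_k\bar B(e,1/N)$. Comparing $R_\phi(x,\cdot)$ with $R_\phi(x^k,\cdot)$, we obtain
\[
|R_\phi(x,y^k)-R_\phi(x,x+t_kd)|\le 2N\eps^2t_k^2+\|\nabla\phi(x^k)-\nabla\phi(x)\|\,\|y^k-x-t_kd\|.
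\]
The last term is $o(t_k^2)$ by \eqref{lip}. Since $\eps$ is arbitrary, \eqref{regular} follows.
\end{proof}

To handle constraints, we need a version of \eqref{regular} on manifolds. For $I_0\subset I$ with $\nu:=n-|I_0|\ge1$, let $M(I_0)$ be the set of points of $X$ at which the $g_i$, $i\in I_0$, vanish and have linearly independent gradients. By the implicit function theorem, $M(I_0)$ is covered by countably many relatively open sets $\Psi(U)$ of the following kind. After a permutation of coordinates, $\Psi(u)=(u,\psi(u))$ is a $C^1$ map on an open set $U\subset\R^\nu$. If $z'$ denotes the first $\nu$ coordinates of $z$, then $z\mapsto(z',(g_i(z))_{i\in I_0})$ is a local diffeomorphism at every point of $\Psi(U)$. Near such a point we thus have
\begin{equation}\label{error}
\|z-\Psi(z')\|=O\Big(\sum_{i\in I_0}|g_i(z)|\Big).
\end{equation}
We fix these \emph{charts} $\Psi$ once and for all. For $I_0=\emptyset$ the only chart is the identity of $X$.

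For a chart $\Psi$, let $Z_\Psi$ be the set of $u\in U$ such that $x=\Psi(u)$ belongs to $\cD$ but does \emph{not} have the following property: whenever $y^k\in\Psi(U)$, $t_k\to0^+$ and $(y^k-x)/t_k\to d$,
\begin{equation}\label{had}
2R_\phi(x,y^k)/t_k^2\to\phi''(x;d)\qquad\text{for all }\phi\in\cA(x).
\end{equation}
The set $Z_\Psi$ is the same for all problems (VP$_V$).

\begin{lemma}\label{lem:null}
Each $Z_\Psi$ is Lebesgue null in $\R^\nu$.
\end{lemma}

\begin{proof}
Let $x=\Psi(u)\in\cD$, $e\in\R^\nu$ and $d=D\Psi(u)e$. For $i\in I_0$ we have $\langle\nabla g_i(x),d\rangle=0$, hence $g_i(x+td)=O(t^2)$. By \eqref{error} and then \eqref{strict},
\begin{equation}\label{ray}
\Psi(u+te)=x+td+O(t^2),\qquad
R_\phi(x,\Psi(u+te))=\tfrac12t^2\phi''(x;d)+o(t^2)
\end{equation}
for $\phi\in\cA(x)$. For $\tilde u\in U$, the chain rule gives
\begin{equation}\label{chain}
R_\phi(x,\Psi(\tilde u))=R_{\phi\circ\Psi}(u,\tilde u)-\sum_{l=1}^n\partial_l\phi(x)\,R_{\Psi_l}(u,\tilde u).
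\end{equation}
It follows that $u\in\cB(\Psi_l)$ for all $l$ and $u\in\cB(\phi\circ\Psi)$ for all $\phi\in\cA(x)$.

Suppose that $u$ avoids the null sets given by Lemma \ref{lem:baire} for the finitely many functions $\Psi_l$, $f_j\circ\Psi$ and $g_i\circ\Psi$. If $y^k=\Psi(u^k)$ and $(y^k-x)/t_k\to d$, then $(u^k-u)/t_k\to e:=d'$ and $d=D\Psi(u)e$. By \eqref{regular} and \eqref{chain},
\[
R_\phi(x,y^k)=R_\phi(x,\Psi(u+t_ke))+o(t_k^2).
\]
Together with \eqref{ray}, this yields \eqref{had}. So $u\notin Z_\Psi$.
\end{proof}

The next lemma locates the spurious points. Part (a) is a reformulation of \cite[Theorem 2.1]{TYWX}, and we follow the argument given there.

\begin{lemma}\label{lem:locate}
Let $x$ be a spurious point of \eqref{VP}.
\begin{itemize}
\item[\rm(a)] The cone $\cC(x)$ contains two linearly independent vectors.
\item[\rm(b)] Let $I_0$ be either empty or equal to $\{i:\lambda_i>0\}$ for a multiplier $(\mu,\lambda)$ at $x$. If $\Psi$ is a chart of $M(I_0)$ and $x=\Psi(u)$, then $u\in Z_\Psi$.
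\end{itemize}
\end{lemma}

\begin{proof}
There are points $x^k\in\cF\setminus\{x\}$ such that $t_k:=\|x^k-x\|\to0$, the vectors $d^k:=(x^k-x)/t_k$ converge to some $d$, and
\begin{equation}\label{bad}
\phi(x^k)-\phi(x)\le o(t_k^2)\qquad\text{for all }\phi\in\cA(x).
\end{equation}
Then $d$ is a unit vector in $T(\cF;x)\cap\cC(x)$. We first show that
\begin{equation}\label{star}\tag{$*$}
\text{\eqref{had} cannot hold, even along a subsequence, for points } y^k=x^k+O(t_k^2).
\end{equation}
Otherwise \eqref{had} would hold for $x^k$ as well, by \eqref{strict}. Add the inequalities \eqref{bad}, weighted by a multiplier satisfying \eqref{test}. The linear terms cancel. Dividing by $t_k^2/2$ and passing to the limit contradicts \eqref{test}.

(a) The points $y^k=x+t_kd$ satisfy \eqref{had}. By \eqref{star}, the numbers $r_k:=\|d^k-d\|$ therefore satisfy $r_k/t_k\to\infty$. Along a subsequence, $(d^k-d)/r_k$ converges to a unit vector $w$. Since $\langle d^k-d,d\rangle=-r_k^2/2$, we have $w\perp d$. If $\phi\in\cA(x)$ and $\langle\nabla\phi(x),d\rangle=0$, then
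\[
t_kr_k\big(\langle\nabla\phi(x),w\rangle+o(1)\big)=\phi(x^k)-\phi(x+t_kd)\le O(t_k^2),
\]
so $\langle\nabla\phi(x),w\rangle\le0$. Hence $d+\eps w\in\cC(x)$ for small $\eps>0$.

(b) Suppose that $u\notin Z_\Psi$. If $I_0=\emptyset$, then $y^k=x^k$ contradicts \eqref{star}. Otherwise put $y^k=\Psi((x^k)')$ and $\rho_k=\|x^k-y^k\|$. For $i\in I_0$, the gradient $\nabla g_i(x)$ is orthogonal to $d$, so $g_i(x^k)=o(t_k)$. By \eqref{error}, $\rho_k=o(t_k)$. Thus $(y^k-x)/t_k\to d$, and \eqref{had} holds for $y^k$.

The function $L=\sum\mu_jf_j+\sum\lambda_ig_i$ has $\nabla L(x)=0$. By \eqref{strict} and \eqref{had},
\[
L(x^k)-L(x)=R_L(x,y^k)+o(\rho_k)=O(t_k^2)+o(\rho_k).
\]
On the other hand, \eqref{bad}, feasibility and \eqref{error} give a constant $c>0$ with
\[
L(x^k)-L(x)\le o(t_k^2)-\sum_{i\in I_0}\lambda_i|g_i(x^k)|\le o(t_k^2)-c\rho_k .
\]
Consequently $\rho_k=O(t_k^2)$, which contradicts \eqref{star}.
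\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:locate}(a), we may assume that $n\ge2$.

\emph{KKT points.} Let $x$ be a spurious point of (VP$_V$). Its multipliers with $\sum\mu_j=1$ form a nonempty polyhedron in the nonnegative orthant. Choose a vertex $(\mu,\lambda)$, and let $J_0$ and $I_0$ be the supports of $\mu$ and $\lambda$. The vectors
\[
(\nabla f_j(x)-v_j,\,1),\quad j\in J_0,\qquad (\nabla g_i(x),\,0),\quad i\in I_0,
\]
are linearly independent in $\R^{n+1}$. Their projections to $\R^n$ span a space of dimension at least $|J_0|+|I_0|-1$, and this space is orthogonal to the critical cone. Lemma \ref{lem:locate}(a) gives $|J_0|+|I_0|-1\le n-2$. In particular,
\begin{equation}\label{count}
|J_0|-1\le\sigma .
\end{equation}
Also $x\in M(I_0)$, so by Lemma \ref{lem:locate}(b) we have $x=\Psi(u)$ with $u\in Z_\Psi$ for some chart $\Psi$ of $M(I_0)$. Pick $j_0\in J_0$ and rescale the multiplier so that $\mu_{j_0}=1$. Then
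\begin{equation}\label{param}
v_{j_0}=\nabla f_{j_0}(\Psi(u))+\sum_{j\in J_0\setminus\{j_0\}}\mu_j\big(\nabla f_j(\Psi(u))-v_j\big)+\sum_{i\in I_0}\lambda_i\nabla g_i(\Psi(u)).
\end{equation}

There are countably many choices of $(J_0,I_0,\Psi,j_0)$ subject to \eqref{count}. Fix one. Formula \eqref{param} defines a map
\[
\Phi\colon\big(u,(\mu_j)_{j\in J_0\setminus\{j_0\}},(\lambda_i)_{i\in I_0},(v_j)_{j\ne j_0}\big)\longmapsto V
\]
on $Z_\Psi\times\R^{|J_0|-1}\times\R^{|I_0|}\times\R^{(p-1)n}$. By Lemma \ref{lem:null}, this domain is Lebesgue null in $\R^{pn+|J_0|-1}$. Since $\Psi(Z_\Psi)\subset\cD\cap M(I_0)$, Lemma \ref{lem:baire} shows that $\Phi$ is countably Lipschitz. By Lemma \ref{lem:slice}, $\Phi^{-1}(V)$ is $(|J_0|-1)$-null for almost every $V$. So is its image under $(u,\dots)\mapsto\Psi(u)$. These countably many images cover the spurious points, and \eqref{count} gives the first assertion.

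\emph{Strong KKT points.} If $p\le n-1$, then $\sigma^+=\sigma$ and there is nothing more to prove. Let $p\ge n$, and regard $V$ as a $p\times n$ matrix. At a spurious strong KKT point $x$, the critical cone lies in the kernel of $Df(x)-V$. By Lemma \ref{lem:locate}, this matrix has rank $r\le n-2$, and $x\in Z_{\rm id}$. The matrices of rank $r$ form a manifold of dimension
\[
pn-(p-r)(n-r)\le pn-2(p-n+2).
\]
Cover it by countably many smooth parametrizations $\Theta$. Apply Lemma \ref{lem:slice} to the countably Lipschitz map $(x,\theta)\mapsto Df(x)-\Theta(\theta)$ on the Lebesgue null set $Z_{\rm id}\times\operatorname{dom}\Theta$. Since $n-2(p-n+2)=\sigma^+$, almost every fiber is $\sigma^+$-null. Projecting the fibers to the variable $x$ completes the proof.
\end{proof}

\begin{remark}\label{rem:II}
For a nonzero $d\in\cC(x)$, condition (II) of \cite{TYWX} excludes nonzero vectors $w\perp d$ such that $\langle\nabla\phi(x),w\rangle\le0$ for all $\phi\in\cA(x)$ with $\nabla\phi(x)\perp d$. It is equivalent to $\cC(x)\subset\R d$. Indeed, such a vector $w$ gives $d+\eps w\in\cC(x)$ for small $\eps>0$. Conversely, if $\tilde d\in\cC(x)\setminus\R d$, then the component of $\tilde d$ orthogonal to $d$ is such a vector.
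\end{remark}

\begin{remark}
If $\mu\ne0$ is prescribed, we can take $\lambda$ to be a vertex of the corresponding polyhedron and omit the variables $\mu_j$ from $\Phi$. The domain of $\Phi$ is then null in $\R^{pn}$. Thus, for almost every $V$, no spurious point has a multiplier with this $\mu$. The phenomenon of the next section therefore cannot be detected by any one weighted sum chosen in advance.
\end{remark}

\section{Spurious points that persist under perturbation}\label{sec:lower}

We now show that both bounds of Theorem \ref{thm:upper} are attained, even when nonlinear perturbations are allowed. Throughout this section, $\omega\colon[0,\infty)\to[0,\infty)$ is any nondecreasing function with $\omega(r)/r\to\infty$ as $r\downarrow0$. An example is $\omega(r)=r\log(e+1/r)$.

\begin{theorem}\label{thm:lower}
Suppose that $\sigma\ge1$ (resp., $\sigma^+\ge1$). There exist $f\in C^1(\R^n,\R^p)$ and $\eps>0$ with the following properties.
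\begin{itemize}
\item[\rm(a)] All components of $f$ but one are polynomials of degree at most two. The remaining one differs from such a polynomial by a function whose gradient has modulus of continuity $\omega$ and is G\^ateaux differentiable at every point.
\item[\rm(b)] Let $\eta\in C^3(\R^n,\R^p)$ have all partial derivatives of orders $1$, $2$, $3$ bounded by $\eps$ on $[-3,3]^n$. Then the unconstrained problem with objective $f+\eta$ has a compact set of spurious points (resp., spurious strong KKT points) of Hausdorff dimension $\sigma$ (resp., $\sigma^+$). None of these points is a local weak efficient solution.
\end{itemize}
\end{theorem}

The construction rests on a function of two variables that is flat along every ray from every point of a set $E$, but is not $O(\|\cdot-a\|^2)$ at any $a\in E$. By Lemma \ref{lem:baire}, such a set must be Lebesgue null. We need it nevertheless to meet every smooth, nearly horizontal curve. To achieve this we use, at each scale, a separated point set that comes close to every long segment. Such sets are known as dense forests. The device of shifting the columns of $\mathbb{Z}^2$ by a sequence modulo one is due to Peres; see \cite{Adiceam,Bishop}. We need only the following elementary version.

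\begin{lemma}\label{lem:forest}
For an integer $N\ge2$, let
\[
\Lambda_N:=\Big\{\Big(i,\ j+\frac{i(i-1)}{2N^2}\Big): i,j\in\mathbb{Z}\Big\}.
\]
Distinct points of $\Lambda_N$ are at distance at least $1$. Given $\alpha,\beta\in\R$ and $2N^2$ consecutive integers, there is $c=(c_1,c_2)\in\Lambda_N$ with $c_1$ among these integers and $|\alpha c_1+\beta-c_2|\le1/N$.
\end{lemma}

\begin{proof}
The first assertion is clear. Put $u_i=i(i-1)/(2N^2)-\alpha i-\beta$, so that $u_{i+1}-u_i=i/N^2-\alpha$. For some $i_0$ among the first $N^2$ given integers, this difference has fractional part less than $1/N^2$. For $l=0,\dots,2N-1$, the difference $u_{i_0+l+1}-u_{i_0+l}$ is then congruent modulo one to a number in $[l/N^2,(l+1)/N^2)$. These numbers lie in $[0,2/N)$, and their sum is at least $1$. Hence one of $u_{i_0},\dots,u_{i_0+2N}$ is within $1/N$ of an integer. As $N^2+2N\le2N^2$, its index is among the given integers.
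\end{proof}

\begin{lemma}\label{lem:planar}
There are a closed set $E\subset\R^2$ and a nonnegative function $b\in C^1(\R^2)$ such that:
\begin{itemize}
\item[\rm(i)] $\nabla b$ has modulus of continuity $\omega$, and $b$ is of class $C^\infty$ outside $E$;
\item[\rm(ii)] for $a\in E$ and $d\in\R^2$, we have $b(a)=0$, $\nabla b(a)=0$ and $\nabla b(a+td)=o(t)$, and hence $b''(a;d)=0$;
\item[\rm(iii)] for $a\in E$, there are $a^k\in\R^2$ and $t_k\to0^+$ with $(a^k-a)/t_k\to(1,0)$ and $b(a^k)/t_k^2\to\infty$;
\item[\rm(iv)] if $\gamma\in C^2[-1,1]$ and $|\gamma'|,|\gamma''|\le1$, then $\{\tau\in[-1,1]:(\tau,\gamma(\tau))\in E\}$ has Hausdorff dimension $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\chi\in C^\infty(\R^2)$ supported in $\bar B(0,1)$, with $0\le\chi\le1$ and $\chi(0)=1$. Let $C$ bound $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$. For $k\ge3$ put $N_k=4k^6$ and $Q_k=\prod_{j=3}^k3N_j^3$. In terms of a scale $\delta_k>0$, put
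\[
t_k=\frac{\delta_k}{k^4},\qquad
\rho_k=\frac{\delta_k}{k^6},\qquad
\ell_k=\frac{\delta_k}{N_k}=\frac{\rho_k}{4},\qquad
L_k=3N_k^2\delta_k,\qquad
e^k=t_k\Big(1,\frac1k\Big).
\]
Let $\ell_2=1$. Choose $\delta_3,\delta_4,\dots$ successively, so small that
\begin{equation}\label{scales}
L_k\le\ell_{k-1},\qquad L_k^2\le\ell_k,\qquad Q_{k+1}\le L_k^{-1/k},\qquad
\omega(r)\ge2^kCk^5r\ \text{ for } 0<r\le\delta_k.
\end{equation}
Note that $\delta_{k+1}\le\delta_k/2$ and
\begin{equation}\label{near}
\|e^k\|+2\rho_k\le2t_k\le\delta_k/2.
\end{equation}

Starting from $E_2=\R^2$, define
\begin{gather*}
P_k=\{c\in\delta_k\Lambda_{N_k}:\bar B(c,\rho_k)\cap E_{k-1}\ne\emptyset\},\qquad
E_k=E_{k-1}\cap\bigcup_{c\in P_k}\bar B(c,\rho_k),\\
b_k(a)=kt_k^2\sum_{c\in P_k}\chi\Big(\frac{a-c-e^k}{\rho_k}\Big),\qquad
E=\bigcap_{k\ge3}E_k,\qquad b=\sum_{k\ge3}b_k .
\end{gather*}
The sets $E_k$ are closed. The terms of $b_k$ have disjoint supports, so
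\begin{equation}\label{bounds}
0\le b_k\le kt_k^2,\qquad\|\nabla b_k\|\le C\delta_k/k,\qquad\|\nabla^2b_k\|\le Ck^5.
\end{equation}
In particular, $b\in C^1(\R^2)$.

(i) If $\|a-a'\|=r$, then \eqref{bounds} and \eqref{scales} give
\[
\|\nabla b_k(a)-\nabla b_k(a')\|\le Ck^5\min\{r,\delta_k\}\le2^{-k}\omega(r).
\]
Summing over $k$ gives the modulus. By \eqref{near}, the support of $b_k$ lies within $2t_k$ of $E_{k-1}$. A point outside $E$ has positive distance from some $E_l$, so all but finitely many $b_k$ vanish on a fixed neighborhood of it.

(ii) Let $a\in E$, and choose $c^k\in P_k$ with $\|a-c^k\|\le\rho_k$. Every point $y$ of the disc $\Delta_k=\bar B(c^k+e^k,\rho_k)$ satisfies
\begin{equation}\label{direction}
\Big\|\frac{y-a}{t_k}-\Big(1,\frac1k\Big)\Big\|\le\frac2{k^2}<\frac1k .
\end{equation}
A ray from $a$ that meets infinitely many $\Delta_k$ must therefore have direction $(1,0)$. But that ray meets none of them, because the second coordinate of $y-a$ is positive. So each ray from $a$ meets only finitely many $\Delta_k$, and no $\Delta_k$ contains $a$.

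By \eqref{near}, the other discs supporting $b_k$ are at distance at least $\delta_k/2$ from $a$. Thus $b(a)=0$ and $\nabla b(a)=0$. For a unit vector $d$ and small $t>0$, we get
\[
\|\nabla b(a+td)\|\le\sum_{k:\,\delta_k\le2t}\frac{C\delta_k}{k}\le\frac{4Ct}{\min\{k:\delta_k\le2t\}}=o(t).
\]

(iii) Take $a^k=c^k+e^k$. Then $b(a^k)\ge kt_k^2$, and \eqref{direction} applies.

(iv) Call a closed subinterval of $[-1,1]$ a \emph{$k$-interval} if it has length $2\ell_k$ and the graph of $\gamma$ over it lies in $E_k$. Thus $[-1,1]$ is a $2$-interval. Inside a $(k-1)$-interval choose
\[
M_k:=\lfloor2\ell_{k-1}/L_k\rfloor\ge\ell_{k-1}/L_k
\]
nonoverlapping closed intervals of length $L_k$, called \emph{windows} of level $k$.

Each window contains a $k$-interval in its interior. Indeed, it contains $2N_k^2$ consecutive multiples of $\delta_k$ at distance at least $\delta_k$ from its ends. On the window, $\gamma$ differs from its tangent at the midpoint by at most $L_k^2\le\ell_k$. Lemma \ref{lem:forest}, rescaled by $\delta_k$, gives $c\in\delta_k\Lambda_{N_k}$ such that $c_1$ is one of these multiples and $|\gamma(c_1)-c_2|\le2\ell_k$. For $|\tau-c_1|\le\ell_k$, the point $(\tau,\gamma(\tau))$ lies in $E_{k-1}$ and within $4\ell_k=\rho_k$ of $c$. Hence $c\in P_k$, and $[c_1-\ell_k,c_1+\ell_k]$ is a $k$-interval.

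Keep one $k$-interval in each window and iterate. We obtain a compact set over which the graph of $\gamma$ lies in $E$. It carries a probability measure $\mathfrak m$ that gives each retained $k$-interval the mass
\[
\frac1{M_3\cdots M_k}\le\prod_{j=3}^k\frac{L_j}{\ell_{j-1}}=Q_k\ell_k .
\]
An interval $Y$ of length $r\in[L_{k+1},L_k)$ meets at most $3r/L_{k+1}$ windows of level $k+1$. By \eqref{scales},
\[
\mathfrak m(Y)\le3rQ_{k+1}\le3rL_k^{-1/k}\le3r^{1-1/k}.
\]
Thus, for each $\theta\in(0,1)$, we have $\mathfrak m(Y)\le3|Y|^\theta$ for all sufficiently short intervals $Y$. The compact set therefore has positive $\cH^\theta$-measure for all such $\theta$, which proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In Steps 1--4 we assume that $s:=\sigma^+\ge1$ and treat strong KKT points. The constants in $O(\eps)$ depend only on $n$ and $p$, and $\eps$ is chosen small in terms of $n$ and $p$.

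\medskip\noindent\textbf{Step 1. The problem.}
Put $\kappa=n-\sigma\ge2$ and $q=p-\sigma\ge1$. Then $n=\kappa q+s$, as one checks separately for $p\le n-1$, where $q=1$, and for $p\ge n-1$, where $\kappa=2$. So we may write
\[
x=(y,z)\in\R^\kappa\times\R^\sigma,\qquad z=(w,z^1,\dots,z^{q-1}),\qquad w\in\R^s,\quad z^l\in\R^\kappa.
\]
Subscripts denote scalar coordinates. Define
\[
h_j=z_j\quad(1\le j\le\sigma),\qquad
h_{\sigma+l}=z_1+\langle y,z^l\rangle\quad(1\le l<q),\qquad
h_p=\tfrac12\|y\|^2-\sum_{j<p}h_j,
\]
and let $\pi(x)=(y_1+w_1,\,y_2)$. Take $E$ and $b$ from Lemma \ref{lem:planar}, applied with the modulus $\frac12\omega(r/2)$, and put
\[
f=(h_1,\dots,h_{p-1},\,h_p-b\circ\pi).
\]
Since $\|\pi\|\le2$, assertion (a) follows from (i) and (ii). Let $\eta$ be as in (b), and put $H=h+\eta$ and $F=f+\eta$. For the unconstrained problem with objective $F$, we have $\cD=\R^n$.

\medskip\noindent\textbf{Step 2. A manifold of strong KKT points of $H$.}
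Split the rows of the Jacobian into the first $\sigma$ and the last $q$, and its columns according to $(y,z)$:
\[
DH=\begin{pmatrix}G_{11}&G_{12}\\ G_{21}&G_{22}\end{pmatrix},
\qquad S:=G_{21}-G_{22}G_{12}^{-1}G_{11}.
\]
For $\eta=0$, the block $G_{11}$ vanishes, $G_{12}$ is the identity, and the rows of $S$ are
\[
z^1,\ \dots,\ z^{q-1},\ y-\sum_lz^l.
\]
In that case $S$ is independent of $w$ and is an invertible linear function $S_0u$ of $u=(y,z^1,\dots,z^{q-1})\in\R^{\kappa q}$. In general $S=S_0u+S_1(u,w)$, where $S_1$ has norm $O(\eps)$ in $C^2([-3,3]^n)$.

For each $w\in[-2,2]^s$, the map $u\mapsto-S_0^{-1}S_1(u,w)$ is a contraction of the closed unit ball. By the implicit function theorem, its fixed point $u(w)$ has norm $O(\eps)$ in $C^2([-2,2]^s)$. Let $x(w)$ be the point with coordinates $u(w)$ and $w$.

At $x=x(w)$ we have $S=0$. So the first $\sigma$ rows of $DH(x)$ span its row space, and its kernel is
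\begin{equation}\label{kernel}
K=\{(e,\,-G_{12}^{-1}G_{11}e): e\in\R^\kappa\},\qquad\text{where } G_{12}^{-1}G_{11}=O(\eps).
\end{equation}
Since $\sum_jh_j=\frac12\|y\|^2$, the vector $\sum_j\nabla H_j(x)$ is $O(\eps)$. It is therefore a combination of the first $\sigma$ rows with coefficients $O(\eps)$. This gives a multiplier $\mu$ with $\mu_j=1+O(\eps)>0$ for all $j$. The critical cone is thus $K$, and \eqref{kernel} yields
\begin{equation}\label{positive}
\sum_j\mu_j\langle\nabla^2H_j(x)d,d\rangle=(1+O(\eps))\|d\|^2>0\qquad\text{for } d\in K\setminus\{0\}.
\end{equation}

\medskip\noindent\textbf{Step 3. Points of this manifold above $E$ are spurious for $F$.}
Let $x=x(w)$ and suppose that $a:=\pi(x)\in E$. By (ii), the maps $F$ and $H$ have the same value, Jacobian and second-order directional derivatives at $x$. By \eqref{positive}, $x$ is a strong KKT point of $F$ that passes the radial test.

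By \eqref{kernel}, there is a linear map $\Gamma\colon\R^2\to K$ with $\pi\Gamma={\rm id}$ that differs by $O(\eps)$ from the inclusion of $\R^2$ as the $(y_1,y_2)$-plane. Let $\xi$ be the vector with $y=(1,0,\dots,0)$ and $z=(-1,\dots,-1)$. Then $\pi(\xi)=0$, and
\[
\langle\nabla H_j(x),\xi\rangle=-1+O(\eps)\le-\tfrac12\qquad\text{for } j<p.
\]
Take $a^k$ and $t_k$ from (iii), and put
\[
\theta_k=t_k\sqrt{b(a^k)},\qquad x^k=x+\Gamma(a^k-a)+\theta_k\xi .
\]
We have $t_k^2=o(\theta_k)$, $\theta_k=o(b(a^k))$ and $\theta_k=o(t_k)$. Also $\pi(x^k)=a^k$ and
\begin{equation}\label{limit}
(x^k-x)/t_k\to\Gamma(1,0).
\end{equation}
Since $DH(x)\Gamma=0$, Taylor's formula for $H$ gives, for large $k$,
\begin{align*}
F_j(x^k)-F_j(x)&\le-\tfrac12\theta_k+O(t_k^2)<0\qquad(j<p),\\
F_p(x^k)-F_p(x)&=O(\theta_k)-b(a^k)<0 .
\end{align*}
Thus $x$ is not a local weak efficient solution. In particular, it is spurious.

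\medskip\noindent\textbf{Step 4. The dimension.}
The set $W=\{w\in[-2,2]^s:\pi(x(w))\in E\}$ is compact. For fixed $w_2,\dots,w_s$, the curve $w_1\mapsto\pi(x(w))$ differs from $w_1\mapsto(w_1,0)$ by $O(\eps)$ in $C^2[-2,2]$. It therefore contains the graph of a function $\gamma$ as in (iv), and the change of parameter from $\tau$ to $w_1$ is bi-Lipschitz. Hence every section of $W$ obtained by fixing $(w_2,\dots,w_s)\in[-2,2]^{s-1}$ has dimension $1$.

It follows that $W$ has dimension $s$. This is immediate for $s=1$. For $s>1$, if $\cH^{s-1+\theta}(W)=0$ for some $\theta\in(0,1)$, then Lemma \ref{lem:slice} would make almost every section $\theta$-null. As $w\mapsto x(w)$ is bi-Lipschitz, the set $x(W)$ satisfies (b).

\medskip\noindent\textbf{Step 5. The assertion for $\sigma$.}
Suppose that $\sigma\ge1$. If $p\le n-1$, then $\sigma=\sigma^+$ and we are done. If $p\ge n$, carry out Steps 1--4 with $n-1$ objectives. This gives a set of dimension $n-2=\sigma$. Then append $p-n+1$ objectives equal to $-y_1$.

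At a point of this set, the critical cone can only shrink, and the multiplier extends by zeros. So the point is still a KKT point that passes the radial test. Each appended objective, after perturbation, has derivative $-1+O(\eps)<0$ in the direction $\Gamma(1,0)$. By \eqref{limit}, it is also smaller at $x^k$ than at $x$ for large $k$. This finishes the proof.
\end{proof}

Small linear maps $\eta$ are admissible in Theorem \ref{thm:lower}. Combining the two theorems therefore answers the question posed in Section \ref{sec:intro}.

\begin{corollary}
Fix $n$ and $p$.
\begin{itemize}
\item[\rm(a)] The statement ``for every problem \eqref{VP}, almost every {\rm(VP$_V$)} has no spurious points'' holds if and only if $p=1$ or $n\le2$.
\item[\rm(b)] The same statement for spurious strong KKT points holds if and only if $p=1$ or $3n\le2p+4$.
\end{itemize}
In all other cases there is a problem for which the set in question has Hausdorff dimension exactly $\sigma$, respectively $\sigma^+$, for almost every small $V$.
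\end{corollary}

\begin{example}
In the smallest case, $n=3$ and $p=2$, the construction gives
\[
f_1(y_1,y_2,w)=w,\qquad f_2(y_1,y_2,w)=\tfrac12(y_1^2+y_2^2)-w-b(y_1+w,\,y_2).
\]
At each point $(0,0,w)$ with $(w,0)\in E$, the weights $\mu=(1,1)$ form a multiplier. The critical cone is the $(y_1,y_2)$-plane, and on it $f_1''+f_2''=\|d\|^2$. Yet both objectives can be strictly decreased arbitrarily near the point. A small perturbation replaces the $w$-axis by a nearby curve. By Lemma \ref{lem:planar}(iv), the image of that curve under $\pi$ still meets $E$ in a set of dimension $1$.
\end{example}

\begin{remark}
The modulus in Theorem \ref{thm:lower} cannot be replaced by a Lipschitz one. For $C^{1,1}$ data, the Demyanov--Pevnyi derivatives are Hadamard derivatives, and there are no spurious points at all; see \cite[Proposition 2.4 and Theorem 5.9]{JN}.
\end{remark}

\begin{remark}
The restriction to KKT points in Definition \ref{def:test} is automatic for unconstrained problems, but it cannot be omitted from Theorem \ref{thm:upper} in general. Take $a\in E$ and minimize $-x_1$ over $x\in\R^2$ subject to $\|x-a\|^2-b(x)\le0$. For every $V$, the point $a$ passes the radial test with the multiplier $(\mu,\lambda)=(0,1)$. For $\|V\|<1$ and large $k$, however, the points $a^k$ of Lemma \ref{lem:planar}(iii) are feasible and have a smaller objective value.
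\end{remark}

\end{document}
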